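# Rank regularization for tensor completion through a single scaling identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazerque, Mateos, and Giannakis showed that penalizing the squared Frobenius norms of the PARAFAC factors controls the rank of a completed tensor. Their estimator coincides with one that penalizes the $\ell_{2/3}$ quasi-norm of the component weights, and it vanishes once the regularization parameter $\mu$ reaches an explicit value $\mu_{\max}$. Both statements are derived here in a few lines from one identity, found by rescaling a single column of a factor. The proof involves no inner minimization, arithmetic–geometric mean inequality, or matrix inversion. It also gives more: the rank of every solution is at most $\frac14(\mu_{\max}/\mu)^{3/2}$, and this bound is attained for every rank. The argument extends to stationary points and correlated priors, and the equivalence extends to Poisson data.

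## I. Introduction

Low rank is a standard assumption for filling in the missing entries of a data array. For three-way arrays, it was proposed in [1] to fit a parallel factor (PARAFAC) model with more components than needed, and to let a quadratic penalty on the factors remove the excess. The main theoretical result of [1] explains why this works, and it has two parts. Proposition 2 there converts the quadratic penalty into an $\ell_{2/3}$ penalty on the weights of the components. Corollary 1 there shows that a finite regularization parameter removes all of them.

In [1], the first part is proved by nesting three minimizations and solving the innermost one with the arithmetic–geometric mean (AM–GM) inequality. Later generalizations also pass through a formula for the smallest penalty over the factorizations of a fixed tensor [2, Lemma 1], [3, Thm. 1], [4, Sec. 2]; see [5, Thm. 1] for the equivalence in any order. The second part takes more work in [1]. The normal equations are vectorized, the inverse of a perturbed identity matrix is bounded, and the outcome is combined with two further relations to reach a contradiction.

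A shorter route to the second part can be assembled from the literature. One freezes the directions of the components and applies the sparsity bound of Chen, Ge, Wang, and Ye [6, Thm. 1]. That bound rests in turn on a second-order analysis of the nonsmooth $\ell_p$ problem [7].

The contribution of this paper is to obtain both parts from one first-order identity for the smooth problem, and to show that the resulting rank bound is optimal. The identity implies that the three vectors of an optimal component have equal norms. This balancing effect is known. For ridge-regularized PARAFAC it was observed by Uschmajew [8]; see also [4]. The same derivative underlies the conservation laws for gradient flow in [9] and [10, Lemma 1], and balance at stationary points links weight decay to the matrix nuclear norm in [11]. Likewise, the gap between zero and nonzero weights obtained below is the familiar one from $\ell_p$ thresholding [12], [13]. The point here is that the common value of the balanced norms also counts the components, so that one computation serves the whole theorem. No result from these references is used in the proofs.

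Section II fixes the model. Section III states the results and compares the proofs. Section IV covers priors and count data, and Section V concludes. The proofs are given in the Appendix.

Vectors and matrices are written in bold, and tensors are underlined. The symbols $\circ$ and $\circledast$ stand for the outer and entry-wise products. The sum of the entries of $\underline X\circledast\underline Y$ is denoted by $\langle\underline X,\underline Y\rangle$, and $\|\cdot\|_F$ is the associated norm. Cube roots are real.

## II. Preliminaries

### A. PARAFAC decomposition

Fix $R\ge1$. Matrices $\mathbf A\in\mathbb R^{M\times R}$, $\mathbf B\in\mathbb R^{N\times R}$, and $\mathbf C\in\mathbb R^{P\times R}$, with columns $\mathbf a_r,\mathbf b_r,\mathbf c_r$, define the tensor

$$
\underline X=\sum_{r=1}^R\underline O_r,\qquad \underline O_r:=\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1}
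$$

Note that $\|\underline O_r\|_F=\|\mathbf a_r\|\|\mathbf b_r\|\|\mathbf c_r\|$. Let $K$ be the number of nonzero components $\underline O_r$. By the definition of tensor rank, $\operatorname{rank}(\underline X)\le K$.

### B. Normalized and balanced factors

A *normalized representation* is a list $\theta=(\gamma_r,\mathbf u_r,\mathbf v_r,\mathbf w_r)_{r=1}^R$ of real weights and unit vectors. It determines factors $\Phi(\theta)=(\mathbf A,\mathbf B,\mathbf C)$ through

$$
\mathbf a_r=\sqrt[3]{\gamma_r}\,\mathbf u_r,\qquad
\mathbf b_r=\sqrt[3]{\gamma_r}\,\mathbf v_r,\qquad
\mathbf c_r=\sqrt[3]{\gamma_r}\,\mathbf w_r. \tag{2}
$$

Factors are called *balanced* if $\|\mathbf a_r\|=\|\mathbf b_r\|=\|\mathbf c_r\|=:s_r$ for every $r$. All balanced factors lie in the range of $\Phi$: write each of the three vectors as $s_r$ times a unit vector, and take $\gamma_r=s_r^3$.

## III. Rank regularization for tensors

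Let $\underline Z\in\mathbb R^{M\times N\times P}$ be the data, and let the binary tensor $\underline\Delta$ mark the observed entries. Put $\underline D:=\underline\Delta\circledast\underline Z$. For $\mu>0$, the estimator of [1] minimizes

$$
F(\mathbf A,\mathbf B,\mathbf C):=\frac12\|\underline E\|_F^2+\frac\mu2\left(\|\mathbf A\|_F^2+\|\mathbf B\|_F^2+\|\mathbf C\|_F^2\right), \tag{3}
$$

where $\underline E:=\underline\Delta\circledast(\underline Z-\underline X)$ is the residual. Its $\ell_{2/3}$ counterpart minimizes

$$
G(\theta):=\frac12\Big\|\underline\Delta\circledast\Big(\underline Z-\sum_{r=1}^R\gamma_r\,\mathbf u_r\circ\mathbf v_r\circ\mathbf w_r\Big)\Big\|_F^2+\frac{3\mu}2\sum_{r=1}^R|\gamma_r|^{2/3}. \tag{4}
$$

The following is [1, Prop. 2], phrased so as to allow for multiple solutions. Nothing is assumed about the data, the observation pattern, or $R$.

**Proposition 1.** *Both $F$ and $G$ attain their minima, and the minimum values agree. The minimizers of $F$ are exactly the factors $\Phi(\hat\theta)$ with $\hat\theta$ a minimizer of $G$. Hence (3) and (4) yield the same completed tensors, and their optimal factors are related by (2).*

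**Remark 1.** The arXiv text of [1] prints the coefficient in (4) as $\mu/2$, although its proof produces $3\mu/2$, as does [5]. The factor 3 is necessary; see Appendix IV.

The proof rests on the identity

$$
\boxed{\;\mu\|\mathbf a_r\|^2=\mu\|\mathbf b_r\|^2=\mu\|\mathbf c_r\|^2=\langle\underline E,\underline O_r\rangle\;} \tag{5}
$$

which holds for all $r$ at every stationary point of $F$. Problem (4) is just problem (3) restricted to balanced factors, and the first two equalities in (5) say that this restriction loses no minimizer. The last equality yields the rank bound.

**Corollary 1.** *Let $\mu_{\max}:=\|\underline D\|_F^{4/3}$. At every minimizer of $F$, each nonzero component satisfies $\|\underline O_r\|_F\ge\mu^{3/4}$, and*

$$
\operatorname{rank}(\underline X)\le K\le\frac14\left(\frac{\mu_{\max}}{\mu}\right)^{3/2}. \tag{6}
$$

*In particular, $\underline X=0$ whenever $\mu>4^{-2/3}\mu_{\max}\approx0.397\,\mu_{\max}$.*

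This contains [1, Cor. 1], which asserts $\underline X=0$ for $\mu\ge\mu_{\max}$, as well as the refinement to about $0.81\,\mu_{\max}$ in the appendix of [1]. The route through [6, Thm. 1], applied with $p=2/3$ and $\lambda=3\mu$, gives (6) with $1/\sqrt3$ in place of $1/4$.

The constant $1/4$ is optimal. For every $k\ge1$, Appendix IV exhibits a minimizer of rank $k$ for which (6) is an equality. The case $k=1$ shows that the vanishing threshold is optimal too. For fully observed data and $R=1$, that threshold can also be computed from the scalar reduction in [5, Thm. 2].

**Remark 2.** Appendices I and II contain the entire proof of Proposition 1 and Corollary 1. The earlier proof of the equivalence was already short. The saving there is that one derivative replaces the constrained problem over rescalings, the AM–GM inequality with its equality case, and the separate handling of zero columns. The larger saving is in the corollary. It reuses (5) and needs two displayed lines, in place of the matrix estimates of [1] or the second-order theory behind [6].

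The algorithm in [1] is designed to reach stationary points, which need not be global minimizers. Identity (5) controls those as well.

**Corollary 2.** *At every stationary point of $F$,*

$$
\operatorname{rank}(\underline X)\le K\le\frac{27}{256}\left(\frac{\mu_{\max}}{\mu}\right)^{3}. \tag{7}
$$

*In particular, the origin is the only stationary point when $\mu>(27/256)^{1/3}\mu_{\max}\approx0.472\,\mu_{\max}$.*

The bound on $K$ in (7) is also attained for every value of $K$. A bound with the same exponent appears in [6, Thm. 2], for those local minimizers of the vector $\ell_p$ problem whose cost does not exceed that of the origin. Corollary 2 needs neither local minimality nor a condition on the cost.

## IV. Bayesian priors and Poisson data

Two further estimators are introduced in [1]. The first incorporates positive definite prior covariances $\mathbf R_A,\mathbf R_B,\mathbf R_C$. It measures the columns in the penalty of (3) with the norms

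$$
(\mathbf a^T\mathbf R_A^{-1}\mathbf a)^{1/2},\qquad
(\mathbf b^T\mathbf R_B^{-1}\mathbf b)^{1/2},\qquad
(\mathbf c^T\mathbf R_C^{-1}\mathbf c)^{1/2}. \tag{8}
$$

The second is meant for counts $z_{mnp}\ge0$. It keeps this penalty, restricts the factors to be nonnegative, and replaces the squared error by

$$
\sum_{(m,n,p)\ \text{observed}}\left(x_{mnp}-z_{mnp}\log x_{mnp}\right). \tag{9}
$$

Here $0\log0:=0$, and a term with $x_{mnp}=0<z_{mnp}$ equals $+\infty$. Since the proof of Proposition 1 only rescales columns, it applies to both estimators.

**Proposition 2.** *Let the vectors in $\theta$ have unit length in the norms (8).*

*a) Proposition 1 holds for the first estimator. Its minimizers satisfy $K\le\frac{\sqrt\kappa}{4}(\mu_{\max}/\mu)^{3/2}$, where $\kappa$ is the product of the largest eigenvalues of $\mathbf R_A$, $\mathbf R_B$, and $\mathbf R_C$.*

*b) Proposition 1 holds for the second estimator, with $\theta$ entry-wise nonnegative and with (9) as the fitting term in (4).*

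## V. Concluding summary

At a stationary point of the Frobenius-regularized PARAFAC cost, the squared norm of each factor column is fixed by the inner product of its component with the residual. Comparing this relation across the three modes gives the $\ell_{2/3}$ equivalence. Summing it over the components bounds their total size, while deleting one component bounds the size of each from below. These steps recover the rank-regularization theorem of [1], and they sharpen its vanishing criterion to an optimal bound on the rank.

## Appendix

### I. Proof of identity (5) and Proposition 1

Replacing $\mathbf a_r$ by $t\mathbf a_r$ turns $\underline O_r$ into $t\underline O_r$. Since $\underline\Delta\circledast\underline E=\underline E$, the derivative of $F$ with respect to $t$ at $t=1$ is

$$
\mu\|\mathbf a_r\|^2-\langle\underline E,\underline O_r\rangle .
$$

This vanishes at a stationary point. The same computation applies to $\mathbf b_r$ and $\mathbf c_r$, which proves (5).

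The polynomial $F$ tends to infinity with the norm of its argument, so it has a minimizer. By (5), every minimizer is balanced, and hence lies in the range of $\Phi$. Substituting (2) into (3) gives $G(\theta)=F(\Phi(\theta))$. Therefore $G$ attains the same minimum value as $F$, and $\Phi$ maps the minimizers of $G$ onto those of $F$. ∎

### II. Proof of Corollary 1

Consider a minimizer of $F$. By (5), $\langle\underline E,\underline O_r\rangle=\mu s_r^2$ and $\|\underline O_r\|_F=s_r^3$. Setting $\mathbf a_r,\mathbf b_r,\mathbf c_r$ to zero adds $\underline\Delta\circledast\underline O_r$ to the residual. This cannot decrease $F$, so

$$
0\le\langle\underline E,\underline O_r\rangle+\tfrac12\|\underline\Delta\circledast\underline O_r\|_F^2-\tfrac32\mu s_r^2\le\tfrac12s_r^2\,(s_r^4-\mu). \tag{10}
$$

Each nonzero component thus has $s_r^2\ge\sqrt\mu$, that is, $\|\underline O_r\|_F\ge\mu^{3/4}$. Summing (5) over $r$ and using $\underline\Delta\circledast\underline X=\underline D-\underline E$ now gives

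$$
K\mu^{3/2}\le\mu\sum_{r=1}^Rs_r^2=\langle\underline E,\underline D-\underline E\rangle=\tfrac14\|\underline D\|_F^2-\|\underline E-\tfrac12\underline D\|_F^2\le\tfrac14\mu_{\max}^{3/2}. \tag{11}
$$

This is (6). If $\mu>4^{-2/3}\mu_{\max}$, then $K<1$ and so $\underline X=0$. ∎

### III. Proof of Corollary 2

Put $e:=\|\underline E\|_F$ and $d:=\|\underline D\|_F$. By (5) and the Cauchy–Schwarz inequality, $\mu s_r^2\le e\,s_r^3$. Each nonzero component therefore has $\mu\le e\,s_r$. The equalities in (11) use only (5), so

$$
K\mu^3\le e^2\mu\sum_{r=1}^Rs_r^2=e^2\langle\underline E,\underline D-\underline E\rangle\le e^3(d-e)\le\tfrac{27}{256}\,d^4 .
$$

The last step maximizes over $e\ge0$, the maximum being at $e=3d/4$. Since $d^4=\mu_{\max}^3$, this is (7). ∎

### IV. Sharpness of the constants

*Equality in (6).* Take $M=N=P=R=k$ and $\mu=1$, with all entries observed. Let $\underline Z$ equal 2 at the positions $(i,i,i)$ and zero elsewhere. The right side of (6) is then $k$.

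For arbitrary factors, let $\alpha_i,\beta_i,\omega_i$ be the norms of the $i$-th rows of $\mathbf A,\mathbf B,\mathbf C$, and let $t_i:=\sqrt[3]{x_{iii}}$. Cauchy–Schwarz gives $|t_i|^3\le\alpha_i\beta_i\omega_i$. The AM–GM inequality, which is used only in this example, then gives $\alpha_i^2+\beta_i^2+\omega_i^2\ge3t_i^2$. Dropping the off-diagonal errors,

$$
F\ge\sum_{i=1}^k\left[\tfrac12(2-t_i^3)^2+\tfrac32t_i^2\right]
=\sum_{i=1}^k\left[2+\tfrac12t_i^2(t_i-1)^2(t_i^2+2t_i+3)\right]\ge2k .
$$

The factors $\mathbf A=\mathbf B=\mathbf C=\mathbf I_k$ have cost $2k$, so they are optimal. Their tensor has rank $k$, because it has $k$ components and its $k\times k^2$ unfolding has rank $k$.

*Equality in the bound on $K$ in (7).* Take $M=N=P=1$, $R=k$, an observed value $4k$, and $\mu=3k$. When all factor entries equal 1, the residual is $3k$, and every partial derivative of $F$ equals $\mu-3k=0$. This stationary point has $K=k$, and the right side of (7) is $\frac{27}{256}(4k)^4/(3k)^3=k$.

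*The factor 3 in (4).* Take $M=N=P=R=1$, an observed value $3/2$, and $\mu=1$. By (6), $K\le9/16$, so the solution of (3) is zero. With coefficient $\mu/2$ in (4), the estimate 1 would cost $5/8$ and the estimate 0 would cost $9/8$. The two problems would then have different solutions.

### V. Proof of Proposition 2

Throughout, balance and $s_r$ refer to the norms (8).

a) The squared norms in (8) are positive definite quadratic forms, so Appendix I applies without change. Now $\|\underline O_r\|_F^2\le\kappa s_r^6$, and the computation in (10) gives $s_r^2\ge\sqrt{\mu/\kappa}$ for each nonzero component. The left end of (11) becomes $K\mu^{3/2}/\sqrt\kappa$, which proves the bound.

b) On nonnegative factors, (9) is lower semicontinuous and bounded below. It is finite when all factor entries equal 1. Since the penalty tends to infinity with the factors, a minimizer of finite cost exists.

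At any minimizer, $x_{mnp}>0$ at each observed position with $z_{mnp}>0$. Multiplying a column by $t$ near 1 thus preserves feasibility, and the cost is differentiable in $t$. Setting the derivative to zero gives (5), where $\underline E$ now has entries $z_{mnp}/x_{mnp}-1$ at observed positions and zero elsewhere. The quotient is read as zero when $z_{mnp}=0$.

Every minimizer is therefore balanced and nonnegative, so it equals $\Phi(\theta)$ for a nonnegative $\theta$. The relation $G(\theta)=F(\Phi(\theta))$ completes the proof as in Appendix I. ∎
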